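\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Inferential Wasserstein GANs without a Latent Penalty: A Dimension Threshold and Sharp Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inferential Wasserstein GAN (iWGAN) trains an encoder by minimizing a reconstruction error plus a Wasserstein distance between reconstructed and generated samples. Its algorithm adds a separate penalty to give the codes the right distribution. We ask whether the objective already does this by itself. For a Lipschitz generator with $p$ latent coordinates and data with a bounded density in dimension $D$, this is guaranteed if and only if $D\ge p+2$. In that case, if an encoder is within $\delta$ of the optimum, its reconstructions match the generated distribution up to $O(\delta^{\alpha_*})$, where $\alpha_*=(D-1-p)/(D-1+p)$. The exponent is sharp. We further show that the objective determines the individual reconstructions. They converge to the Monge map, and the critical exponent is exactly $\min\{\alpha_*,1/2\}$. As consequences, we obtain H\"older stability of the Monge map for the distance cost with targets of codimension at least two, and a generalization error bound for the encoder.
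\end{abstract}

\section{Introduction}

An autoencoder generative model describes data $X\in\R^D$ by a generator $G$, applied to $Z\sim N(0,I_p)$, together with an encoder $Q$. The encoder should reconstruct the data, and its codes $Q(X)$ should be distributed like $Z$. The second requirement is usually imposed by a penalty in the latent space.

The iWGAN of \citet{chen} joins an autoencoder to the Wasserstein GAN \citep{arjovsky} through the function
\[
L(G,Q,f)=\E\|X-G(Q(X))\|+\E f(G(Q(X)))-\E f(G(Z)).
\]
It is maximized over 1-Lipschitz critics $f$ and minimized over $Q$. With enough encoders, the resulting value is the 1-Wasserstein distance $W_1(P_X,P_{G(Z)})$. The training algorithm then adds a maximum mean discrepancy penalty on $Q(X)$. Is this penalty needed? More precisely, what does a nearly optimal value of the unpenalized objective say about the encoder?

At first sight it says little. The objective is the cost of a journey in two legs, from $X$ to $G(Q(X))$ and from there to $G(Z)$. Both legs have the same price per unit length, so an encoder may stop anywhere along a transport ray at no extra cost. A higher price on the second leg would penalize such stops directly, and a lower price would no longer give an upper bound on $W_1$. The iWGAN is the borderline case. However, the encoder can only stop in the range of the generator, and this restriction turns out to be enough when the range has codimension at least two.

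\subsection{Related work}

\noindent{\bf Autoencoders and optimal transport.}
\citet{tolstikhin} write the transport cost as an infimum over encoders whose codes follow the prior, and relax the constraint to a penalty. \citet{patrini} show that a Wasserstein penalty in the latent space, weighted by the Lipschitz constant of the generator, preserves the optimal value. \citet{chen} and \citet{qiu} show that the iWGAN value equals $W_1$ for a suitable class of encoders. These results identify values. Our question concerns the minimizers and the near-minimizers.

\noindent{\bf Monge's problem.}
Optimal couplings for the distance cost are in general not unique. \citet{hartmann} prove uniqueness when the source has a density and the target is discrete. The closest work to ours is by \citet{milne}, who prove uniqueness of the optimal map when the target lies on a $C^1$ submanifold of codimension at least two. They observe that almost no transport ray can continue through such a target, because the ray direction is Lipschitz away from the ends of the rays \citep{cfm}. This idea is also the reason for our threshold at exact optimality. Their theorem gives no estimate for approximate solutions.

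\noindent{\bf Quantitative stability.}
For the quadratic cost, error bounds and stability estimates are given by \citet{li}, \citet{delalande} and, more recently, \citet{ford} and \citet{ruan}. \citet{mischler} treat powers of the distance greater than one. In these settings the gradient of the potential determines the destination of a point. For the distance cost it determines only the direction. Like \citet{carlier}, we integrate the diameter of a set of possible destinations, but we also have to control its extent along the ray.

\subsection{Our Contributions}

We fix the generator and show that the unpenalized objective controls the encoder in two ways. First, it controls the distribution of the reconstructions, with the sharp exponent $(D-1-p)/(D-1+p)$. The inequality has explicit constants and also covers data on a manifold. Second, it controls the reconstructions point by point, and we determine the critical exponent for every $D$ and $p$. This turns the uniqueness theorem of \citet{milne} into a quantitative one, for targets that need not be manifolds. To our knowledge, these are the first H\"older estimates for Monge maps of the distance cost onto general low-dimensional targets.

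Section 2 treats the distribution of the reconstructions, and Section 3 treats individual reconstructions. Section 4 gives the generalization error bound. Section 5 contains the examples that show sharpness. All proofs are in the Appendix.

\section{The iWGAN without a Latent Penalty}

Let $\mathcal X$ be the support of $P_X$, let $\|\cdot\|$ be the Euclidean norm, and let $B(y,r)$ be a closed ball. Write $\Phi$ for the standard normal distribution function, applied to each coordinate. We assume the following throughout.

\medskip\noindent{\bf (G)} The generator is $G=g\circ\Phi$, where $g:[0,1]^p\to\R^D$ satisfies $\|g(v)-g(v')\|\le\Lambda\|v-v'\|_\infty$. With $\M=g([0,1]^p)$, the set $\mathcal X\cup\M$ has diameter at most $R$, and $R\le\Lambda$.
\medskip

Every Lipschitz network whose input is clipped to a bounded box has this form. The probability measure $m=P_{G(Z)}$ then satisfies
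\begin{equation}\label{eq:mass}
m(B(y,r))\ge (r/\Lambda)^p,\qquad y\in\M,\quad 0<r\le R.
\end{equation}

An encoder is any Borel map $Q:\R^D\to\R^p$. Define its reconstruction error and its mismatch by
\[
\Rec(Q)=\E\|X-G(Q(X))\|,\qquad \Mis(Q)=W_1(P_{G(Q(X))},P_{G(Z)}).
\]
If $G$ is injective, then $\Mis(Q)=0$ means exactly that $Q(X)\sim N(0,I_p)$. For other generators the objective depends on $Q$ only through $G\circ Q$, so the mismatch is the relevant quantity.

Kantorovich--Rubinstein duality \citep{villani} gives $\sup_fL(G,Q,f)=\Rec(Q)+\Mis(Q)$. By the triangle inequality,
\[
\Gap(Q):=\Rec(Q)+\Mis(Q)-W_1(P_X,P_{G(Z)})\ge0 .
\]
For an atomless source and a continuous cost, the infimum over transport maps equals the minimum over couplings \citep{pratelli}. Also, the continuous map $G$ has a Borel right inverse on its range. Hence, for atomless $P_X$, there are encoders with zero mismatch and arbitrarily small gap. So $\Gap(Q)$ is the optimization error of $Q$ among all encoders. For this class of encoders it is at most the duality gap that \citet{chen} use as a stopping rule.

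\subsection{The Gap Controls the Mismatch}

We measure the dimension of the data by the probability of tubes.

\medskip\noindent{\bf (T)} There are $s,\sigma>0$ such that, for every line and every $r>0$, the probability that $X$ is within distance $r$ of the line is at most $(r/\sigma)^s$.
\medskip

A bounded density on a compact $d$-dimensional submanifold satisfies (T) with $s=d-1$, since the relevant part of a thin tube is covered by $O(1/r)$ balls of radius $2r$. Similarly, a bounded Lebesgue density with bounded support gives $s=D-1$.

\begin{theorem}\label{thm:mis}
Assume (G) and (T) with $s>p$. For every encoder $Q$ and every $\theta\in(0,1]$,
\begin{equation}\label{eq:main}
\Mis(Q)\le\frac{\Gap(Q)}{\theta^2}+\frac{\Lambda}{\theta}\Big(\frac{13R\theta}{\sigma}\Big)^{s/p}.
\end{equation}
Consequently, with $C$ depending only on $s,p,\sigma,R,\Lambda$,
\begin{equation}\label{eq:holder}
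\Mis(Q)\le C\,\Gap(Q)^{(s-p)/(s+p)}.
\end{equation}
\end{theorem}

Thus every optimal encoder has zero mismatch once the dimension of the data is at least $p+2$. At the optimum the critic term vanishes, and the reconstruction error alone equals the Wasserstein distance. The theorem does not require the generator to fit the data well.

The exponent has a geometric meaning. Suppose that the encoder stops a distance $t$ short of its destination and wastes only $\theta^2t$. Then its route is straight up to an angle of order $\theta$. All such routes through one ball of radius $\theta t$ start in a single tube of radius $O(\theta)$. The range is covered by about $(\theta t)^{-p}$ balls, while the data need about $\theta^{-s}$ tubes. This forces $t\lesssim\theta^{(s-p)/p}$ for most of the data.

\subsection{High-Dimensional Data}

The bound improves as the dimension of the data grows. Condition (T) implies $\sigma\le R$, so we may take $\theta=\sigma/(26R)$ in \eqref{eq:main} to obtain
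\[
\Mis(Q)\le\Big(\frac{26R}{\sigma}\Big)^2\Gap(Q)+\frac{26R\Lambda}{\sigma}\,2^{-s/p}.
\]
Suppose that $X$ contains independent additive noise that is uniform on a ball of radius $\sigma_0$. A tube of radius $r$ then has probability at most $D(r/\sigma_0)^{D-1}$, so (T) holds with $s=D-1$ and $\sigma=\sigma_0/2$. The mismatch is therefore bounded linearly by the gap, up to a term that is exponentially small in $D/p$. For the dimensions of the CelebA experiment of \citet{chen}, $D=12288$ and $p=64$, the factor $2^{-s/p}$ is below $2^{-191}$.

\section{Individual Reconstructions and the Monge Map}

Matching distributions does not yet say where a given sample is sent. For a 1-Lipschitz function $u:\R^D\to\R$, define the \emph{slack}
\[
e(x,y)=\|x-y\|-u(x)+u(y)\ge0.
\]
If $u$ is a Kantorovich potential, that is, $\E u(X)-\E u(G(Z))=W_1(P_X,P_{G(Z)})$, then the optimal couplings are those with zero slack. Put
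\[
\alpha_*=\frac{D-1-p}{D-1+p}.
\]

\begin{theorem}\label{thm:map}
Assume (G), let $D\ge p+2$, and let $X$ have a Lebesgue density bounded by $A$. Let $0<\alpha\le\alpha_*$ and $\alpha<1/2$. The following hold with $C$ depending only on $D,p,A,R,\Lambda,\alpha$.

\noindent(a). For every 1-Lipschitz $u$, and all $\M$-valued random variables $Y_1,Y_2$ defined jointly with $X$,
\[
\E\|Y_1-Y_2\|\le C\big\{\E e(X,Y_1)+\E e(X,Y_2)\big\}^\alpha .
\]
(b). The optimal coupling of $P_X$ and $P_{G(Z)}$ is unique and is given by a map $T_G$. Every encoder satisfies
\[
\E\|G(Q(X))-T_G(X)\|\le C\,\Gap(Q)^\alpha .
\]
(c). If $G'$ also satisfies (G), then
\[
\E\|T_G(X)-T_{G'}(X)\|\le C\,W_1(P_{G(Z)},P_{G'(Z)})^\alpha .
\]
\end{theorem}

By (b), two nearly optimal encoders for the same generator give nearly the same reconstructions. By (c), optimal reconstructions change little when the generated distribution changes little.

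The proof has to compare two destinations whose directions from $X$ are close but whose distances from $X$ differ. We perturb the cost in favor of more distant points. If a destination is then displaced for all nearby data points, the data point belongs to one of a small number of thin sets. The remaining destinations are controlled by Minkowski's theorem on the volume of a sum of convex bodies. An iteration over the size of the perturbation combines the two estimates.

\section{Generalization Error Bound}

The generalization bound of \citet{chen} concerns the value of the objective. Theorem~\ref{thm:map} gives a bound for the encoder on new data. For a 1-Lipschitz critic $f$, let
\[
f^c(x)=\inf_{z\in\R^p}\{\|x-G(z)\|+f(G(z))\},\qquad \mathcal D(f)=\E f^c(X)-\E f(G(Z)).
\]
Then $\mathcal D(f)=\inf_QL(G,Q,f)$ is the dual objective of the iWGAN. Let $\widehat{\mathcal D}$ be its empirical version, based on $n\ge2$ independent copies of each of $X$ and $Z$. Let $\hat f$ maximize $\widehat{\mathcal D}$ up to an error $\eta$. For each $x$, let $\widehat Q(x)$ attain the infimum in $\hat f^c(x)$ up to $\eta$. We take these choices to be measurable.

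\begin{theorem}\label{thm:gen}
Under the assumptions of Theorem~\ref{thm:map}, with $X$ independent of the training samples,
\[
\E\,\Mis(\widehat Q)\le\E\|G(\widehat Q(X))-T_G(X)\|\le C(r_n+\eta)^\alpha,
\]
where $r_n=n^{-1/2}$ for $p=1$, $r_n=n^{-1/2}\log n$ for $p=2$, and $r_n=n^{-1/p}$ for $p\ge3$.
\end{theorem}

No latent penalty is used to construct $\widehat Q$. The exponent of $n$ does not deteriorate as $D$ grows. The rate $r_n$ for the dual objective is due to \citet{hundrieser}; the new step is the passage from the objective to the map.

\section{Examples and Sharpness}

\begin{theorem}\label{thm:sharp}
In each of the following statements, $X$ is uniform on a cube or a spherical shell in $\R^D$, and the generators satisfy (G) with fixed $R$ and $\Lambda$.

\noindent(a). If $2\le D\le p+1$, there are $G$ and $Q$ with $\Gap(Q)=0$ and $\Mis(Q)=1/4$, such that the first coordinate of $Q(X)$ is positive almost surely. When $D=p+1$, the generator is injective.

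\noindent(b). If $D\ge p+2$, there are $c>0$ and pairs $(G_k,Q_k)$ with $0<\Gap(Q_k)\to0$ and $\Mis(Q_k)\ge c\,\Gap(Q_k)^{\alpha_*}$.

\noindent(c). If $D\ge p+2$, there are $G$ and encoders $Q_k$ with $0<\Gap(Q_k)\to0$ and $\E\|G(Q_k(X))-T_G(X)\|\ge\Gap(Q_k)^{1/2}$.
\end{theorem}

Part (a) shows that the threshold $D\ge p+2$ cannot be lowered. It covers the dimensions $D=2$ and $p=5$ of the Gaussian mixture experiments of \citet{chen}. Part (b) shows that the exponent in \eqref{eq:holder} is optimal over the class (G). Since $\Mis(Q)\le\E\|G(Q(X))-T_G(X)\|$, parts (b) and (c) show that the supremum of the valid exponents in Theorem~\ref{thm:map}(b) is exactly $\min\{\alpha_*,1/2\}$. The supremum is attained when $p+2\le D\le3p$.

The choice of norm also matters. Suppose that the $L_1$-norm defines both the reconstruction error and the Lipschitz constraint. Let $p\le D$, let $X$ be uniform on $(1,2)^D$, and take $g(v)=(v,0)$ and $\Phi(Q(x))=(x_1/2,\ldots,x_p/2)$. The point $(X_1-1,\ldots,X_p-1,0)$ has law $P_{G(Z)}$, and $G(Q(X))$ lies between this point and $X$ in every coordinate. The potential $\sum_ix_i$ shows that the gap is zero and that the mismatch is $p/4$. Hence Theorem~\ref{thm:mis} fails for the $L_1$-norm, however large $D$ is.

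\section{Conclusion}

For a fixed generator, the iWGAN objective is guaranteed to give the reconstructions the right distribution exactly when the dimension of the data exceeds the latent dimension by at least two. We have found the sharp exponent for this effect and the critical exponent for individual reconstructions.

Several questions remain. First, for $D\ge3p+1$ we obtain every exponent below $1/2$ in Theorem~\ref{thm:map}, but we do not know whether $1/2$ itself is valid. Second, we do not claim that the exponents in Theorem~\ref{thm:map}(c) and Theorem~\ref{thm:gen} are optimal. Third, smoother generators may allow larger exponents. Finally, our results describe nearly optimal encoders. A latent penalty may still help a gradient method to find them.

\appendix
\section*{Appendix}

\subsection*{A. Proof of Theorem 1}

Fix a 1-Lipschitz $u$ and $\theta\in(0,1]$. Consider triples $(x,y,y')$ with $\ell=\|x-y\|\le R$ and $0<t=\|y-y'\|\le R$. Call such a triple \emph{straight} if $e(x,y)+e(y,y')\le\theta^2t$. The next lemma is an approximate form of the regularity of ray directions in \citet{cfm}.

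\begin{lemma}\label{lem:tube}
For every $y_0\in\R^D$ there is a line such that, for every straight triple with $\|y-y_0\|\le\theta t$, the point $x$ is within distance $13\theta R$ of this line.
\end{lemma}

\begin{proof}
Take two such triples with $\ell_1,\ell_2>0$, ordered so that $t:=t_1\ge t_2$. Put
\[
a_i=\frac{x_i-y_i}{\ell_i},\quad b=\frac{y_1-y_1'}{t},\quad \lambda=\min\{\ell_1,\ell_2,t\},\quad \vartheta=\frac{\theta t}{\lambda},\quad \zeta=\frac{y_1-y_2}{\lambda}.
\]
Then $\|\zeta\|\le2\vartheta$ and $\theta^2t\le\vartheta^2\lambda$. Slack is nonnegative and additive along a segment, so shortening a segment does not increase it. Therefore
\[
u(y_1+\lambda a_1)-u(y_1-\lambda b)\ge\lambda(2-\vartheta^2),\qquad
u(y_2+\lambda a_2)-u(y_2)\ge\lambda(1-\vartheta^2).
\]
The first inequality gives $2-\vartheta^2\le\|a_1+b\|\le2-\|a_1-b\|^2/4$, so $\|a_1-b\|\le2\vartheta$. Adding the two inequalities and exchanging the lower endpoints gives
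\[
3-2\vartheta^2\le\|a_1+\zeta\|+\|a_2+b-\zeta\|.
\]
Apply $v\le(1+v^2)/2$ to the first norm and $v\le1+v^2/4$ to the second. With $w=\|a_2-b\|$, we get
\[
\frac{w^2}{4}\le2\vartheta^2+\zeta\cdot\Big(a_1-\frac{a_2+b}{2}\Big)+\frac34\|\zeta\|^2\le9\vartheta^2+\vartheta w .
\]
Thus $w\le9\vartheta$ and $\|a_1-a_2\|\le11\vartheta$. Since $\min\{\ell_1,\ell_2\}\,t/\lambda\le R$,
\begin{equation}\label{eq:pair}
\min\{\ell_1,\ell_2\}\,\|a_1-a_2\|\le11\theta R .
\end{equation}

A triple with $\ell=0$ has $\|x-y_0\|\le\theta R$, so any line through $y_0$ serves for it. If there are other triples, choose one with length $\ell_*>0$, $\ell_*\ge\sup\ell-\theta R$, and direction $a_*$. For a triple with length $\ell>0$ and direction $a$, put $\ell'=\min\{\ell,\ell_*\}$. By \eqref{eq:pair},
\[
\|x-y_0-\ell'a_*\|\le\|y-y_0\|+(\ell-\ell')+\ell'\|a-a_*\|\le13\theta R. \qedhere
\]
\end{proof}

Now let $u$ be a Kantorovich potential and $Y=G(Q(X))$. Enlarge the probability space so that it carries $Y'\sim P_{G(Z)}$, coupled optimally with $Y$. Put $t=\|Y-Y'\|$. Then $\E t=\Mis(Q)$ and
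\begin{equation}\label{eq:gap}
\E\{e(X,Y)+e(Y,Y')\}=\Gap(Q).
\end{equation}
Let $S$ be the event that $(X,Y,Y')$ is straight. By \eqref{eq:gap}, $\E(t1_{S^c})\le\Gap(Q)/\theta^2$. By \eqref{eq:mass}, Fubini's theorem, Lemma~\ref{lem:tube} and (T),
\[
\E\{(\theta t/\Lambda)^p1_S\}\le\E\{m(B(Y,\theta t))1_S\}
=\int\mathbb P(S,\ \|Y-y_0\|\le\theta t)\,m(dy_0)\le\Big(\frac{13\theta R}{\sigma}\Big)^s .
\]
Jensen's inequality now gives \eqref{eq:main}. Since $\Gap(Q)\le2R$, we may take $\theta=\{\Gap(Q)/(2R)\}^{p/(s+p)}$, which gives \eqref{eq:holder}. If the gap is zero, let $\theta\to0$.

\subsection*{B. Proof of Theorem 2}

Put $s=D-1$ and $\gamma=\alpha/(1-\alpha)$. The conditions on $\alpha$ say that
\[
0<\gamma<1,\qquad \gamma\le\frac{s-p}{2p}.
\]
We first prove an estimate on a ball that is separated from the destinations, and then sum it over scales.

\subsubsection*{B.1. The Local Estimate}

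Write $B_r=B(0,r)$. Let $K\subset\{\|y\|\ge20\}$ be nonempty and compact, and let $v:K\to\R$ be continuous. Suppose that a probability measure $m$ on $\R^D$ satisfies $m(B(y,r))\ge(r/\Lambda)^p$ for $y\in K$ and $0<r\le1$. In particular $\Lambda\ge1$. In B.1--B.4, constants $C$ depend only on $D,p,\gamma$.

For $x\in B_3$, let $U(x)=\min_{y\in K}\{\|x-y\|+v(y)\}$, and define three functions on $K$:
\[
e_x(y)=\|x-y\|+v(y)-U(x),\qquad a_x(y)=\frac{x-y}{\|x-y\|},\qquad \kappa_x(y)=\frac1{\|x-y\|}\le\frac1{17}.
\]
Give $K$ the metric $\rho(y,y')=\|a_0(y)-a_0(y')\|+|\kappa_0(y)-\kappa_0(y')|\le3$. For $x,x+\xi\in B_3$,
\[
(a_{x+\xi},\kappa_{x+\xi})=\frac{(a_x+\kappa_x\xi,\ \kappa_x)}{\|a_x+\kappa_x\xi\|}.
\]
The right side is a smooth function of $(a_x,\kappa_x,\xi)$ on the compact set $\mathbb S^{D-1}\times[0,1/17]\times B_6$. Hence there is $c=c(D)\ge1$ with the following properties, where Lipschitz constants refer to $\rho$.
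\begin{itemize}
\item[(F1)] The functions $a_x$ and $\kappa_x$ are $c$-Lipschitz. Moreover $\rho(y,y')\le c\max_\chi|\chi(y)-\chi(y')|$, where $\chi$ runs over the $D+1$ coordinates of $(a_x,\kappa_x)$.
\item[(F2)] The functions $a_{x+\xi}-a_x$ and $\kappa_{x+\xi}-\kappa_x$ are $c\|\xi\|$-Lipschitz.
\item[(F3)] The function $e_{x+\xi}-e_x-a_x\cdot\xi$ is $c\|\xi\|^2$-Lipschitz.
\end{itemize}
Property (F3) follows from (F2), because the function equals $\int_0^1(a_{x+\lambda\xi}-a_x)\cdot\xi\,d\lambda$ up to a constant.

For a continuous $w:K\to\R$, write $\bar w=w-\min w$ and
\[
N_r[w]=\max_{y,y'\in K}\{r\rho(y,y')-\bar w(y)-\bar w(y')\}.
\]
This measures how far apart the near-minimizers of $w$ can be. It lies in $[0,3r]$ and is nondecreasing in $r$. We also have
\begin{equation}\label{eq:pert}
N_r[w']\le2N_{r+r'}[w]\qquad\text{if $w'-w$ is $r'$-Lipschitz}.
\end{equation}
Indeed, let $y_0$ minimize $w$. Then $\overline{w'}(y)\ge w'(y)-w'(y_0)\ge\bar w(y)-r'\rho(y,y_0)$. So $r\rho(y,y_0)-\overline{w'}(y)\le N_{r+r'}[w]$ for every $y$, and the triangle inequality gives \eqref{eq:pert}.

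\begin{proposition}\label{prop:local}
For every $r>0$, $\int_{B_1}N_r[e_x]\,dx\le C\Lambda r^{1+\gamma}$.
\end{proposition}

Passing to a subset of $K$ can only decrease $e_x(y)$ at the remaining points. By monotone convergence along increasing finite subsets with dense union, it suffices to prove the proposition for finite $K$. We assume this in B.2--B.4, and we break ties by a fixed ordering of $K$.

\subsubsection*{B.2. Focused Points}

Fix $\theta\in(0,1]$ and let $t\ge0$. Say that $x\in B_3$ is \emph{$t$-focused at} $y\in K$ if there is a probability distribution on $K$, with averages denoted by $\av{\cdot}$, such that
\begin{equation}\label{eq:focus}
e_x(y)+\av{e_x}\le\theta^2t,\qquad \|\av{a_x}-a_x(y)\|\le\theta t,\qquad \av{\kappa_x}\le\kappa_x(y)-t .
\end{equation}
Informally, a mixture of near-minimizers lies behind $y$ as seen from $x$. Necessarily $t\le1/17$, and every $x$ is $0$-focused at a minimizer of $e_x$. Let $t_\theta(x)$ be the largest $t$ for which $x$ is $t$-focused at some point. For each $y$ the admissible pairs $(x,t)$ form a compact set. So $t_\theta$ is Borel, and a corresponding point $y$ can be chosen measurably.

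\begin{lemma}\label{lem:focus}
$\int_{B_3}t_\theta(x)\,dx\le C\Lambda\theta^{(s-p)/p}$.
\end{lemma}

\begin{proof}
Fix $y_0\in\R^D$. For $i=1,2$, let $x_i$ be $t_i$-focused at $y_i$, with $\|y_i-y_0\|\le\theta t_i$ and $t:=t_1\ge t_2>0$. Suppose that $\|x_1-y_0\|=\|x_2-y_0\|$. We claim that $\xi=x_2-x_1$ satisfies $\|\xi\|\le10\theta$.

Write $a=a_{x_1}$ and $\kappa=\kappa_{x_1}$, and put
\[
\phi(y)=\|x_2-y\|-\|x_1-y\|,\qquad b=U(x_2)-U(x_1),\qquad q=\tfrac12(\|\xi\|^2-b^2).
\]
Both $|\phi|$ and $|b|$ are at most $\|\xi\|\le6$. In particular $q\ge0$. On $K$ we have $\phi-b=e_{x_2}-e_{x_1}$. Expanding $\|x_2-y\|^2$ gives $\phi=a\cdot\xi+\kappa(\|\xi\|^2-\phi^2)/2$, and therefore
\[
H:=a\cdot\xi+\kappa q-b=(e_{x_2}-e_{x_1})\{1+\kappa(\phi+b)/2\}.
\]
The last factor lies in $(0,2)$, so $-2e_{x_1}\le H\le2e_{x_2}$.

Let $\av{\cdot}$ be the average belonging to $x_1$. Since $\|y_1-y_2\|\le2\theta t$ and both points are at distance at least $17$ from $x_1$, we have $\|a(y_1)-a(y_2)\|\le\theta t$ and $|\kappa(y_1)-\kappa(y_2)|\le t/2$. By \eqref{eq:focus}, $\|\av a-a(y_2)\|\le2\theta t$ and $\av\kappa\le\kappa(y_2)-t/2$. As $H$ is affine in $(a,\kappa)$,
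\[
-2\theta^2t\le\av H\le H(y_2)+2\theta t\|\xi\|-\frac{tq}2\le2\theta^2t+2\theta t\|\xi\|-\frac{tq}2 .
\]
Thus $\|\xi\|^2\le b^2+16\theta^2+8\theta\|\xi\|$. Next, $\phi(y_0)=0$ gives $|\phi(y_i)|\le2\theta t$. Since
\[
\phi(y_2)-e_{x_2}(y_2)\le b\le\phi(y_1)+e_{x_1}(y_1),
\]
we get $|b|\le3\theta t\le\theta$. The claim follows.

Let $y(x)$ be the point chosen for $t_\theta(x)$. By the claim, the set
\[
V(y_0)=\{x\in B_3: t_\theta(x)>0,\ \|y(x)-y_0\|\le\theta t_\theta(x)\}
\]
meets each sphere centered at $y_0$ in a set of diameter at most $10\theta$, hence of area at most $C\theta^s$. The relevant radii lie in an interval of length $6$, so $V(y_0)$ has volume at most $C\theta^s$. By Fubini's theorem,
\[
\int_{B_3}(\theta t_\theta/\Lambda)^p\,dx\le\int\mathrm{vol}(V(y_0))\,m(dy_0)\le C\theta^s .
\]
H\"older's inequality completes the proof.
\end{proof}

\subsubsection*{B.3. An Inequality from Minkowski's Theorem}

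We use the fact that, for convex bodies $A_0,A_1\subset\R^{D+1}$, the volume of $(1-\tau)A_0+\tau A_1$ is a polynomial of degree at most $D+1$ in $\tau\in[0,1]$ \citep[Section 5.1]{schneider}. The resulting quadratic estimate along a segment has an analogue for the energy functionals of the complex Monge--Amp\`ere equation \citep{bbgz}.

\begin{lemma}\label{lem:mink}
Let $\Omega\subset\R^D$ be a closed ball. For each $y$ in a finite set $K$, let $w_{\xi,\lambda}(y)$ be affine in $(\xi,\lambda)\in\Omega\times[0,1]$. Let $y_\xi$ minimize $w_{\xi,0}$. Then, for $0\le\tau\le1$,
\[
\int_\Omega\bar w_{\xi,\tau}(y_\xi)\,d\xi\le\tau\int_\Omega\min_{\xi'\in\Omega}\bar w_{\xi',1}(y_\xi)\,d\xi+C\tau^2\int_\Omega\bar w_{\xi,1}(y_\xi)\,d\xi ,
\]
where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
The function $\Psi(\xi,\lambda)=\min w_{\xi,\lambda}$ is concave. Define
\[
\Psi_\tau(\xi)=\max\{(1-\tau)\Psi(\xi_0,0)+\tau\Psi(\xi_1,1):\ \xi_0,\xi_1\in\Omega,\ (1-\tau)\xi_0+\tau\xi_1=\xi\}.
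\]
Then $(1-\tau)\Psi(\xi,0)+\tau\Psi(\xi,1)\le\Psi_\tau(\xi)\le\Psi(\xi,\tau)$, so
\begin{equation}\label{eq:sandwich}
0\le\bar w_{\xi,\tau}(y_\xi)\le w_{\xi,\tau}(y_\xi)-\Psi_\tau(\xi)\le\tau\bar w_{\xi,1}(y_\xi).
\end{equation}
Cut off the regions under the graphs of $\Psi(\cdot,0)$ and $\Psi(\cdot,1)$ over $\Omega$ at a common low level. This gives two convex bodies, and their Minkowski combination is the corresponding region for $\Psi_\tau$. Hence
\[
\beta(\tau)=\int_\Omega\{w_{\xi,\tau}(y_\xi)-\Psi_\tau(\xi)\}\,d\xi
\]
is a polynomial of degree at most $D+1$, with $\beta(0)=0$. By \eqref{eq:sandwich} and the equivalence of norms on such polynomials, $|\beta''|\le C\int_\Omega\bar w_{\xi,1}(y_\xi)\,d\xi$ on $[0,1]$.

Almost every $\xi$ has a neighborhood inside $\Omega$ on which $\Psi(\cdot,0)=w_{\cdot,0}(y_\xi)$. For small $\tau$, the point $\xi_0=(\xi-\tau\xi_1)/(1-\tau)$ lies in this neighborhood for every $\xi_1\in\Omega$. For these $\tau$,
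\[
\Psi_\tau(\xi)=w_{\xi,\tau}(y_\xi)-\tau\min_{\xi_1\in\Omega}\bar w_{\xi_1,1}(y_\xi).
\]
By \eqref{eq:sandwich} and dominated convergence, $\beta'(0)=\int_\Omega\min_{\xi'}\bar w_{\xi',1}(y_\xi)\,d\xi$. Taylor's formula and \eqref{eq:sandwich} give the result.
\end{proof}

\subsubsection*{B.4. Proof of Proposition 1}

Fix $\tau\in(0,1/2]$, to be chosen at the end. Let $r\le r_0$, where $r_0$ is sufficiently small in terms of $\tau$ and $D$. Constants $C_\tau$ may depend on $\tau$, while constants $C$ do not. Put
\[
h=\frac{2c(1+c)}{\tau}\,r,\qquad J=\frac{2ch}{r}=\frac{4c^2(1+c)}{\tau}\ge16,\qquad \Omega=B_{\sqrt r}.
\]
We require $Jr_0\le1$. Fix $x_0\in B_{1+2\sqrt r}$, and write $x=x_0+\xi$ for $\xi\in\Omega$. For each of the $D+1$ coordinates $\chi$ of $(a_{x_0},\kappa_{x_0})$, define
\[
w_{\xi,\lambda}=e_{x_0}+a_{x_0}\cdot\xi+(\lambda-\tau/2)h\chi ,
\]
and let $y_\xi$ minimize $w_{\xi,0}$. We suppress the dependence on $\chi$. Note that $w_{\xi,\tau/2}$ does not depend on $\chi$.

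\medskip\noindent{\bf Step 1: Reduction to Lemma~\ref{lem:mink}.}
By (F3) and \eqref{eq:pert}, $N_r[e_x]\le2N_{(1+c)r}[w_{\xi,\tau/2}]$. By (F1), $(1+c)r\rho(y,y')\le(\tau h/2)\max_\chi|\chi(y)-\chi(y')|$. Maximizing separately over $y$ and $y'$ gives
\begin{equation}\label{eq:step1}
N_r[e_x]\le2\sum_\chi\{2\min w_{\xi,\tau/2}-\min w_{\xi,0}-\min w_{\xi,\tau}\}\le2\sum_\chi\bar w_{\xi,\tau}(y_\xi).
\end{equation}
Here each term in braces is nonnegative, and the second inequality uses $2\min w_{\xi,\tau/2}\le w_{\xi,0}(y_\xi)+w_{\xi,\tau}(y_\xi)$.

Fix $\chi$ and $\xi$, and abbreviate
\[
w=w_{\xi,0},\qquad y=y_\xi,\qquad N=N_{ch}[w],\qquad F=\min_{\xi'\in\Omega}\bar w_{\xi',1}(y).
\]
The function $w-e_x$ has Lipschitz constant at most $cr+c\tau h/2\le ch$. By (F1) and \eqref{eq:pert},
\begin{equation}\label{eq:crude}
F\le\bar w_{\xi,1}(y)=\max_{y'}\{h(\chi(y)-\chi(y'))-\bar w(y')\}\le N\le2N_{Jr}[e_x].
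\end{equation}

\medskip\noindent{\bf Step 2: A better bound away from the boundary.}
We show that, for a suitable $\theta=C_\tau\sqrt r\le1$,
\begin{equation}\label{eq:fine}
F\le\tau N+2h\,t_\theta(x)\qquad\text{if }\|\xi\|\le(1-\tau)\sqrt r .
\end{equation}
First let $\chi$ be the $i$th coordinate of $a_{x_0}$. Obtain $\xi'$ by subtracting $h$ from the $i$th coordinate of $\xi$. For small $r_0$ we have $h\le\tau\sqrt r$, so $\xi'\in\Omega$. Since $w_{\xi',1}=w$, we get $F=0$.

Now let $\chi=\kappa_{x_0}$. We may assume $F>\tau N$. Restrict $\xi'$ to $B(\xi,\tau\sqrt r)$. Then
\[
F\le\min_{\|\zeta\|\le\tau\sqrt r}\ \max_{y'}\big\{h(\kappa_{x_0}(y)-\kappa_{x_0}(y'))-\bar w(y')+(a_{x_0}(y)-a_{x_0}(y'))\cdot\zeta\big\}.
\]
By the minimax theorem, there is a probability distribution on $K$ such that, with $t=\kappa_{x_0}(y)-\av{\kappa_{x_0}}$,
\[
0\le\tau N<F\le ht-\av{\bar w}-\tau\sqrt r\,\|\av{a_{x_0}}-a_{x_0}(y)\| .
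\]
In particular,
\begin{equation}\label{eq:four}
F\le ht,\qquad N\le\frac{ht}\tau,\qquad\av{\bar w}\le ht,\qquad\|\av{a_{x_0}}-a_{x_0}(y)\|\le\frac{ht}{\tau\sqrt r}.
\end{equation}
The Lipschitz bound on $w-e_x$ and the definition of $N$ give, for every $y'$,
\[
|e_x(y')-e_x(y)-\bar w(y')|\le ch\,\rho(y,y')\le N+\bar w(y').
\]
Taking $y'$ to minimize $e_x$ gives $e_x(y)\le N$. It follows that $e_x\le2N+2\bar w$ on $K$. Averaging the second inequality gives $c\av{\rho(y,\cdot)}\le2t/\tau$. Together with \eqref{eq:four} and (F2), these bounds yield
\begin{align*}
e_x(y)+\av{e_x}&\le5ht/\tau,\\
\|\av{a_x}-a_x(y)\|&\le(h/\sqrt r+2\sqrt r)\,t/\tau,\\
\kappa_x(y)-\av{\kappa_x}&\ge(1-2\sqrt r/\tau)\,t\ge t/2 .
\end{align*}
The ratio $h/r$ depends only on $\tau$ and $D$. So $x$ is $(t/2)$-focused at $y$ for $\theta=C_\tau\sqrt r$, and $\theta\le1$ if $r_0$ is small. Hence $F\le ht\le2h\,t_\theta(x)$, which proves \eqref{eq:fine}.

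\medskip\noindent{\bf Step 3: Iteration.}
Combine \eqref{eq:step1}, Lemma~\ref{lem:mink}, \eqref{eq:crude} and \eqref{eq:fine}, and use $\tau h\le Cr$. This gives
\[
\int_\Omega N_r[e_x]\,d\xi\le C\int_\Omega\Big\{\big(\tau^2+\tau1_{\{\|\xi\|>(1-\tau)\sqrt r\}}\big)N_{Jr}[e_x]+r\,t_\theta(x)\Big\}d\xi .
\]
Put $I(r)=\int_{B_{1+\sqrt r}}N_r[e_x]\,dx$ for $0<r\le1$. Integrate the last inequality over $x_0\in B_{1+2\sqrt r}$ and divide by the volume of $\Omega$. For fixed $\xi$, the points $x_0+\xi$ cover $B_{1+\sqrt r}$ and stay in $B_{1+\sqrt{Jr}}$. The boundary layer occupies a fraction at most $D\tau$ of $\Omega$. By Lemma~\ref{lem:focus} and $\gamma\le(s-p)/(2p)$,
\[
I(r)\le C\tau^2I(Jr)+C_\tau\Lambda r^{1+\gamma},\qquad r\le r_0 .
\]
We finish by the standard Campanato iteration. Since $J$ is a constant multiple of $1/\tau$ and $\gamma<1$, we can fix $\tau$ so that $C\tau^2J^{1+\gamma}\le1/2$. Then $\tilde I(r)=I(r)/r^{1+\gamma}$ satisfies $\tilde I(r)\le\tilde I(Jr)/2+C_\tau\Lambda$ for $r\le r_0$. On $[r_0,1]$ it is at most $C_\tau$, because $N_r\le3r$. Iterating gives $\tilde I\le C_\tau\Lambda$ on $(0,1]$. For $r>1$ the proposition follows from $N_r\le3r$. \qed

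\subsubsection*{B.5. Summation over Scales}

(a). We use only \eqref{eq:mass}, the compactness of $\M$, and the bounds on the diameter and the density. Rescale so that $R=1$. Constants may now depend on all the parameters in the theorem. By \eqref{eq:mass} and a packing argument, $\M$ is covered by $C\lambda^{-p}$ balls of radius $\lambda$ for every $\lambda\le1$. In particular $\M$ has Lebesgue measure zero, so $\ell=\min_i\|X-Y_i\|\in(0,1]$ almost surely.

For each $\lambda=2^{-j}\le1/21$, cover the $42\lambda$-neighborhood of $\M$ by $C\lambda^{-p}$ balls of radius $\lambda$. Split the event $\{21\lambda\le\ell<42\lambda\}$ according to the first of these balls that contains $X$. Up to a null set, these pieces partition the probability space.

Consider a nonempty piece, with ball $B(x_*,\lambda)$, and write $\tilde y=(y-x_*)/\lambda$. Apply Proposition~\ref{prop:local} to
\[
K=\{\tilde y: y\in\M,\ \|\tilde y\|\ge20\},\qquad v(\tilde y)=u(y)/\lambda,
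\]
with the rescaled measure $m$ and with $\Lambda/\lambda$ in place of $\Lambda$. On the piece, both $\tilde Y_i$ lie in $K$. Since $u$ is 1-Lipschitz, $e_{\tilde X}(\tilde Y_i)\le e(X,Y_i)/\lambda$. One of the norms $\|\tilde Y_i\|$ is at most $43$ and the other is at most $2/\lambda$. Separating radial and angular differences gives
\[
\|Y_1-Y_2\|\le\lambda\|\tilde Y_1\|\,\|\tilde Y_2\|\,\rho(\tilde Y_1,\tilde Y_2)\le86\,\rho(\tilde Y_1,\tilde Y_2).
\]
For every $r>0$, the definition of $N_{r/\lambda}$ gives
\[
\rho(\tilde Y_1,\tilde Y_2)\le\frac\lambda rN_{r/\lambda}[e_{\tilde X}]+\frac{e(X,Y_1)+e(X,Y_2)}{r}.
\]
By the proposition, the expectation of the first term over the piece is at most $CA\lambda^D(\Lambda/\lambda)(r/\lambda)^\gamma$. Put $\varepsilon=\E e(X,Y_1)+\E e(X,Y_2)$. Summing over all pieces,
\[
\E\|Y_1-Y_2\|\le Cr^\gamma\sum_\lambda\lambda^{s-p-\gamma}+\frac{86\,\varepsilon}{r}.
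\]
The series converges because $\gamma<s-p$. Take $r=\varepsilon^{1/(1+\gamma)}$, or let $r\to0$ if $\varepsilon=0$. Since $\gamma/(1+\gamma)=\alpha$, this proves (a).

\medskip\noindent(b). Let $u$ be a Kantorovich potential. Given two optimal couplings, draw $Y_1$ and $Y_2$ from them, independently given $X$. Both have zero slack, so $Y_1=Y_2$ almost surely by (a). Hence the two conditional laws are the same point mass $T_G(X)$. By \eqref{eq:gap}, $\E e(X,G(Q(X)))\le\Gap(Q)$. Now apply (a) to $G(Q(X))$ and $T_G(X)$.

\medskip\noindent(c). Write $\nu=P_{G(Z)}$ and $\nu'=P_{G'(Z)}$, and let $\M'$ be the set in (G) for $G'$. The set $\M\cup\M'$ satisfies \eqref{eq:mass} with the measure $(\nu+\nu')/2$ and with $2R,4\Lambda$ in place of $R,\Lambda$. For the potential $u$ in (b),
\[
\E e(X,T_{G'}(X))=W_1(P_X,\nu')-W_1(P_X,\nu)+\int u\,d(\nu'-\nu)\le2W_1(\nu,\nu').
\]
Apply (a) on $\M\cup\M'$ to $T_G(X)$ and $T_{G'}(X)$.

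\subsection*{C. Proof of Theorem 3}

The first inequality holds because $T_G(X)\sim P_{G(Z)}$. For a 1-Lipschitz $f$, the function $f^c$ is 1-Lipschitz, is at least $f$, and equals $f$ on $\M$. By duality, $\sup_f\mathcal D(f)=W_1(P_X,P_{G(Z)})$.

Condition on the training samples and take $u=\hat f^c$. Then $e(X,G(\widehat Q(X)))\le\eta$, and
\[
\E e(X,T_G(X))=W_1(P_X,P_{G(Z)})-\mathcal D(\hat f)\le\eta+2\Delta,\qquad \Delta=\sup_f|\mathcal D(f)-\widehat{\mathcal D}(f)|.
\]
By Theorem~\ref{thm:map}(a) and Jensen's inequality, it remains to show that $\E\Delta\le Cr_n$.

This is the argument of \citet[Lemma 2.1 and the proof of Theorem 2.2]{hundrieser}. Normalize the critics to vanish at a fixed point of $\M$. The functions $f\circ g$ are then bounded by $R$ and $\Lambda$-Lipschitz on $[0,1]^p$. Their metric entropy in the supremum norm at scale $\varepsilon$ is at most $C\varepsilon^{-p}$ \citep[Theorem 2.7.1]{vdv}. The functions $f^c$ are bounded by $R$ on $\mathcal X$ and obey the same entropy bound, because $\|f_1^c-f_2^c\|_\infty\le\|f_1\circ g-f_2\circ g\|_\infty$. Symmetrization and Dudley's entropy bound give
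\[
\E\Delta\le C\inf_{0<b<R}\Big\{b+n^{-1/2}\int_b^{2R}\varepsilon^{-p/2}\,d\varepsilon\Big\}\le Cr_n .
\]

\subsection*{D. Proof of Theorem 4}

(a). Let $X$ be uniform on $(0,1)^{D-1}\times(2,3)$. Define
\[
g(v)=(|2v_1-1|,v_2,\ldots,v_{D-1},v_1),\qquad \Phi(Q(x))=\big(\tfrac{1+x_1}2,x_2,\ldots,x_{D-1},\tfrac12,\ldots,\tfrac12\big).
\]
The map $g$ is injective when $p=D-1$, and the first coordinate of $Q(X)$ is positive. We have $G(Q(X))=(X_1,\ldots,X_{D-1},(1+X_1)/2)$, so $\Rec(Q)=7/4$. Replacing the last coordinate by $(1-X_1)/2$ with probability $1/2$ produces the law $P_{G(Z)}$. Hence $\Mis(Q)\le1/4$. The test function $x_D$ gives $W_1(P_X,P_{G(Z)})\ge2$. Therefore $0\le\Gap(Q)\le\Mis(Q)-1/4\le0$.

\medskip\noindent(b). Let $X$ be uniform on $\{1\le\|x\|\le2\}$, and put $s=D-1$. The generator will have an atom at the origin. The rest of its range will pass very close to a fixed fraction of the rays from the data to the origin.

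Let $\Gamma\subset\R^s$ be the Minkowski embedding of the ring of integers of a totally real number field of degree $s$. The product of the coordinates of a nonzero point of this lattice is a nonzero integer. Hence every open box of volume one, with sides parallel to the axes, maps injectively to $\R^s/\Gamma$.

Fix a Lipschitz, $\Gamma$-periodic map $\omega:\R^s\to\mathbb S^{D-1}$ that sends the uniform law on $\R^s/\Gamma$ to a law with a bounded density on the sphere. To obtain one, take coordinates in a basis of $\Gamma$, replace each by its distance to the nearest integer, and embed $[0,1/2]^s$ in the sphere by a bi-Lipschitz map.

For small $\theta>0$, let $t=\theta^{(s-p)/p}\le1/2$. Let $V$, $V'$ and $S$ be independent and uniform on $(0,1)^p$, $(0,\theta)^{s-p}$ and $(1,2)$. Put
\[
g_0(v)=tv_1\,\omega(v/t,0),\qquad X_0=S\,\omega(V/t,V'),\qquad Y_0=g_0(V).
\]
The point $(V/t,V')$ is uniform on a box of volume one. So $X_0$ has a density bounded independently of $\theta$, and there is a fixed $\eta\in(0,1/2)$ with $P_X\ge2\eta P_{X_0}$. Define
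\[
g(v)=g_0\big((v_1-1+\eta)_+/\eta,\ v_2,\ldots,v_p\big).
\]
Its Lipschitz constant is bounded independently of $\theta$, so (G) holds with $R=4$ and a fixed $\Lambda$. With $\delta_0$ the point mass at the origin, $P_{G(Z)}=(1-\eta)\delta_0+\eta P_{Y_0}$.

Let $\pi=(1-2\eta)\delta_0+2\eta P_{Y_0}$. Since $\E\|Y_0\|=t/2$, the test function $\|\cdot\|$ and the obvious coupling give
\[
W_1(\pi,P_{G(Z)})=\eta t/2,\qquad W_1(P_X,P_{G(Z)})\ge\E\|X\|-\eta t/2 .
\]
The directions of $X_0$ and $Y_0$ differ by at most $C\theta$. Thus $\|X_0-Y_0\|^2\le(\|X_0\|-\|Y_0\|)^2+Ct\theta^2$, and $\|X_0\|-\|Y_0\|\ge1/2$. Couple $P_X$ with $\pi$ by using $(X_0,Y_0)$ with probability $2\eta$ and sending the remaining mass to the origin. This gives
\[
W_1(P_X,\pi)\le\E\|X\|-\eta t+Ct\theta^2 .
\]
The measure $\pi$ is concentrated on the range of $G$. By the theorem of \citet{pratelli} recalled in Section 2, there is an encoder with $G(Q(X))\sim\pi$ and $\Rec(Q)\le W_1(P_X,\pi)+t\theta^2$. It satisfies
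\[
\Mis(Q)=\eta t/2,\qquad \Gap(Q)\le Ct\theta^2=Ct^{1/\alpha_*}.
\]
The gap is positive by Theorem~\ref{thm:mis}. Letting $\theta\to0$ proves (b).

\medskip\noindent(c). Let $X$ be uniform on $(0,1)^{D-1}\times(1,2)$, and let $g(v)=(v,0)$. The nearest-point projection onto $\M$ sends $P_X$ to $P_{G(Z)}$, so it is $T_G$. Divide $(0,1)$ into $2k$ equal intervals and exchange them in adjacent pairs by translations. Let $G\circ Q_k$ be $T_G$ followed by this exchange in the first coordinate. Then $\Mis(Q_k)=0$ and $\|G(Q_k(X))-T_G(X)\|=1/(2k)$ almost surely. Since $\|X-T_G(X)\|\ge1$, Pythagoras' theorem gives $0<\Gap(Q_k)\le1/(8k^2)$. This proves (c).

\end{document}
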